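\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\numberwithin{equation}{section}

\begin{document}

\title{Identifying Cox Extremal Processes with Deterministic Storms\\ from the Positions of Their Peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what the positions of storm centres reveal about a Cox extremal process when no heights are observed. The storm shape is deterministic with a unique maximum. The stationary intensity satisfies moment conditions that hold for every planar log Gaussian field with a Lipschitz variogram. We prove that the law of the visible centres determines the shape, and determines the law of the intensity up to a random factor. For standard Gaussian storms, the law of the centres that contribute to one convex window determines the variogram of the log intensity. For powers of a given positive shape and regular log Gaussian families with integrable covariance, all parameters can be estimated from one realization of the visible centres, with mean squared error of the order of the inverse window volume.
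\end{abstract}

{\small
\noindent\textit{Keywords}: Cox extremal process; dependent thinning; identifiability; log Gaussian Cox process; minimum contrast; storm centres\\
\textit{2020 MSC}: Primary 60G70, 60G55; Secondary 62M30}

\section{Introduction}

Moving maxima processes describe a spatial extreme as the upper envelope of randomly placed storms \citep{smith,schlather}. In the Cox extremal processes of \citet{dss}, the storms arrive with a random spatial intensity $\Psi$. These fields lie in the max-domain of attraction of a moving maxima process. The limit does not depend on the fluctuations of $\Psi$, so these have to be learned from the field itself.

\citet{dss} propose to learn them from the centres of the storms that contribute to the field, and suggest locating most of these centres as local maxima. The difficulty is that the observed centres are selected by a competition between unobserved severities, and they do not form a Cox process. The procedure in that article corrects for the selection by means of the observed heights of the field and a known storm shape. It also treats the field as conditionally independent of the storms that generate it. Its support in the actual model is a simulation study.

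The closest subsequent work is \citet{ds}. There the visible storm centres are introduced as a generalization of the hard-core thinning of \citet{matern}, and their first and second order intensities are computed for log Gaussian $\Psi$. Related thinnings are studied by \citet{tbb} and \citet{ah}. To our knowledge it has remained open whether such a pattern determines the intensity behind it, even when the thinning rule is known.

Our objective is to answer this question for a deterministic storm shape with a unique maximum, under the moment conditions of Section~\ref{sec:model}. It turns out that neither the independence assumption, nor the heights, nor knowledge of the shape is needed. The law of the visible centres determines the whole shape and all finite-dimensional distributions of $\Psi/\Psi(o)$, where $o$ is the origin. This is all that the positions can determine. For ergodic $\Psi$ the same information is contained in a single realization.

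The proof recovers the missing heights from close groups of centres. Two visible centres can be close only if their storms are almost equally high. Each further centre in a group therefore multiplies the product density by one more power of a hidden mark, which combines the common height with the local value of $\Psi$. The marks are recovered from their moments. The law of their logarithmic ratios is a convolution of the increments of $\log\Psi$ with Lebesgue measure on a polyhedron given by the shape, and the two factors can be separated. Reading moments off the diagonal of a product or Janossy density is a classical device for Cox processes; see \citet{hawkes} for a recent use. Here the densities vanish on the diagonal, and the information lies in the leading coefficient.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:ident} contains the identification theorem and a companion result for the contributing centres of Gaussian storms. Section~\ref{sec:est} gives estimators with the parametric rate in regular log Gaussian families, and Section~\ref{sec:disc} discusses the limitations. All proofs are in Appendix~\ref{sec:app}.

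\section{Model specification}\label{sec:model}

\textbf{Cox extremal processes.} Given a positive random field $\Psi=\exp(W)$ on $\R^d$, let $\sum_i\delta_{(s_i,u_i)}$ be a Poisson process on $\R^d\times(0,\infty)$ with intensity $\Psi(s)\,\d s\,u^{-2}\d u$. The Cox extremal process with \emph{shape} $X$ is
\[
Y(t)=\bigvee_{i}u_iX(t-s_i),\qquad t\in\R^d .
\]
Write $B_\delta$ for the closed ball of radius $\delta$ around $o$. We make two standing assumptions.

\begin{itemize}
\item[(A)] The shape $X:\R^d\to[0,1]$ is deterministic and continuous, $X(x)<X(o)=1$ for $x\neq o$, and $\int\sup_{t\in B_1}X(t-s)\,\d s<\infty$.
\item[(B)] The field $\Psi$ is strictly stationary, sample-continuous and strictly positive, with $\E\Psi(o)<\infty$ and $\E|W(o)|<\infty$. For every $\delta>0$ there is $a>0$ such that
\begin{equation}\label{eq:hardy}
\E\exp\Bigg(a\,\bigg(\frac{\Psi(o)}{\int_{B_\delta}\Psi(s)\,\d s}\bigg)^{1/2}\Bigg)<\infty .
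\end{equation}
\end{itemize}
The shape may be asymmetric and may have bounded support. Under these assumptions $Y$ is continuous and positive, and on a compact set only finitely many storms exceed a given positive level \citep[Lemmas 2 and 4 and their proofs]{dss}. We put
\[
c=-\log X\in[0,\infty],\qquad \ell(x)=c(x)+c(-x),\qquad V(s)=\frac{\Psi(s)}{(X*\Psi)(s)} .
\]
By dominated convergence, $X*\Psi$ and $V$ are sample-continuous. Since $X\geq1/2$ near $o$, condition \eqref{eq:hardy} gives $\E\exp(a\sqrt{V(o)})<\infty$ for some $a>0$.

\medskip
\textbf{Storm centres.} The \emph{visible centres} and the \emph{centres contributing to a compact set $K$} are
\[
S=\{s_i: u_i=Y(s_i)\},\qquad N_K=\{s_i: u_iX(t-s_i)=Y(t)\text{ for some }t\in K\}.
\]
Both are patterns of unmarked points. Multiplying a realization of $\Psi$ by a constant amounts to multiplying all $u_i$ by that constant. Hence the laws of $S$ and $N_K$ depend only on $X$ and the law of $\Psi/\Psi(o)$. For the usual shapes, $S$ can be read off the field without knowing $X$.

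\begin{Lemma}[Peaks]\label{lem:peaks}
If $o$ is the only local maximum of $X$ in $\{X>0\}$, then $S$ is almost surely the set of local maxima of $Y$.
\end{Lemma}

\textbf{Choices for the intensity process.} Condition \eqref{eq:hardy} limits how sharply $\Psi$ can peak above its local average. It holds if $\Psi$ is bounded away from zero and $\sqrt{\Psi(o)}$ has an exponential moment. For Gaussian $W$ it follows from a bound on the variogram $\gamma(h)=\frac12\E(W(h)-W(o))^2$.

\begin{Lemma}[Log Gaussian intensities]\label{lem:lg}
If $W$ is stationary, Gaussian and sample-continuous with $\gamma(h)\leq L\|h\|^{d/2}$ for all $h$, then (B) holds.
\end{Lemma}

In the plane this covers the Whittle--Mat\'ern models with smoothness $\nu\in[1/2,\infty]$, and thus all intensities in the simulation study of \citet{dss}.

\section{Non-parametric identification from storm centres}\label{sec:ident}

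\subsection{Visible centres}

For a tuple $\bs=(s_1,\dots,s_n)$ of distinct points, let
\[
P(\bs)=\{\zeta\in\R^n:\ \zeta_1=0,\ \zeta_i-\zeta_j\leq c(s_i-s_j)\text{ for all }i,j\}.
\]
We regard $P(\bs)$ as a subset of $\R^{n-1}$ with Lebesgue measure $\d\zeta$; for $n=1$ it is a point of mass one. It describes the relative heights at which none of $n$ storms covers the centre of another. The \emph{hidden marks} are
\begin{equation}\label{eq:R}
R_i=\frac{\Psi(s_i)\,e^{\zeta_i}}{\int\max_j\{e^{\zeta_j}X(s_j-r)\}\,\Psi(r)\,\d r},\qquad i=1,\dots,n .
\end{equation}
For $k\in\N^n$, where $\N=\{1,2,\dots\}$, write $|k|=\sum_ik_i$, $R^k=\prod_iR_i^{k_i}$ and
\[
F(\bs;k)=\E\int_{P(\bs)}R^k\,\d\zeta .
\]
The first lemma gives, for deterministic shapes, all orders of the intensities studied by \citet{ds}.

\begin{Lemma}[Product densities]\label{lem:rho}
We have
\begin{equation}\label{eq:bound}
R_i\leq V(s_i),\qquad \int_{P(\bs)}R^k\,\d\zeta\leq n\prod_{i=1}^nV(s_i)^{k_i}.
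\end{equation}
The $n$th product density of $S$ is $\rho_n(\bs)=(n-1)!\,F(\bs;(1,\dots,1))$. It is bounded, and continuous on the tuples of distinct points.
\end{Lemma}

The higher powers of the marks appear when centres merge. Let $e_i$ be the $i$th unit vector.

\begin{Lemma}[Merging centres]\label{lem:merge}
For all $\bs$, $k$ and $i$,
\[
\lim_{x\to o}\frac{F\big((\bs,s_i+x);(k,1)\big)}{\ell(x)}=F(\bs;k+e_i).
\]
\end{Lemma}

The ratio $R_i/R_1$ no longer contains the denominator of \eqref{eq:R}. This leads to our main result.

\begin{Theorem}[Identification]\label{thm:main}
Let $(X,\Psi)$ and $(X',\Psi')$ satisfy (A) and (B), and let $S$ and $S'$ be their visible centres. The following are equivalent.
\begin{enumerate}
\item $S$ and $S'$ have the same law.
\item $S$ and $S'$ have the same product densities of all orders.
\item $X=X'$, and the fields $\Psi/\Psi(o)$ and $\Psi'/\Psi'(o)$ have the same law.
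\end{enumerate}
\end{Theorem}

The proof is constructive. It obtains from the product densities the function
\begin{equation}\label{eq:px}
p_x(y)=\P\big(-c(-x)\leq y-W(x)+W(o)\leq c(x)\big),\qquad y\in\R .
\end{equation}
For instance, if $X(x)=X(-x)>0$, then
\[
c(x)=\frac12\int p_x(y)\,\d y,\qquad
\gamma(x)=\frac1{4c(x)}\int y^2p_x(y)\,\d y-\frac{c(x)^2}{6}.
\]

\begin{Corollary}[One realization]\label{cor:erg}
Suppose in addition that $\Psi$ and $\Psi'$ are ergodic. Then the laws of $S$ and $S'$ are mutually singular, unless $X=X'$ and $\Psi/\E\Psi(o)$ has the same law as $\Psi'/\E\Psi'(o)$.
\end{Corollary}

\subsection{Contributing centres}

The estimators of \citet{dss} use $N_K$, and their simulation study uses Gaussian storms. For $N_K$ the hidden marks also involve the widths of the regions in which the storms dominate. Two merging groups on a line can still be treated explicitly.

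\begin{Theorem}[Contributing centres]\label{thm:contr}
Let $X(x)=\exp(-\|x\|^2/2)$, and fix a compact convex set $K$ with non-empty interior. Among the intensities that satisfy (B), the law of $N_K$ determines the law of $W(x)-W(o)$ for every $x\in\R^d$. In particular it determines the variogram, and among log Gaussian intensities that satisfy (B) it determines the law of $\Psi/\Psi(o)$.
\end{Theorem}

\begin{Remark}
Neither pattern is a Cox process. By Lemma~\ref{lem:merge}, $\rho_2(o,x)\to0$ as $x\to o$. This contradicts the inequality $\E[N(B)(N(B)-1)]\geq(\E N(B))^2$, which holds for every Cox process $N$. The pattern $N_K$ is finite and never empty, whereas a finite Cox process is empty with positive probability.
\end{Remark}

\begin{Remark}
When $X$ is known, the proofs use stationarity only to make moment bounds uniform in space. They therefore apply to a deterministic continuous intensity $\psi$ that is bounded and bounded away from zero. Such a $\psi$ is determined up to a constant by the law of $S$, and in the setting of Theorem~\ref{thm:contr} also by the law of $N_K$.
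\end{Remark}

\section{Parametric estimation from one realization}\label{sec:est}

Theorem~\ref{thm:main} uses product densities of all orders. In a regular parametric family, finitely many averages of them suffice.

\medskip
\textbf{Setting.} Let $U\subset\R^p$ be open and let $\Theta\subset(0,\infty)\times U$ be compact. For $\theta=(\eta,\beta)$, the shape is $X=X_0^\eta$, and $W$ is a stationary Gaussian field with covariance function $C_\beta$. Its mean is irrelevant, and we take it to be zero. We assume the following.
\begin{itemize}
\item[(C1)] $X_0$ is strictly positive, and $X_0^\eta$ satisfies (A) for every $\eta>0$.
\item[(C2)] Locally uniformly in $\beta$, we have $\int|C_\beta|\leq L$ and $C_\beta(o)-C_\beta(h)\leq L\|h\|^{d/2}$.
\item[(C3)] The map $\beta\mapsto C_\beta$ is injective and continuously differentiable as a map into the bounded continuous functions with the supremum norm. No derivative in a non-zero direction is a constant function.
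\end{itemize}
An example is given by planar Gaussian storms $\exp(-\eta\|x\|^2/2)$ of unknown width, together with a Whittle--Mat\'ern covariance of unknown variance, unknown scale and fixed smoothness $\nu\in[1/2,\infty]$.

\medskip
\textbf{Minimum contrast method.} Enumerate as $f_1,f_2,\dots$ the following test functions: the constant $1$ for $n=1$, and for each $n\geq2$ the functions $(q-\|y-y_0\|)_+$ on $\R^{d(n-1)}$ with rational $y_0$ and rational $q>0$. For a bounded Borel set $D$ of volume $|D|>0$, and with $n$ the order of $f_j$, put
\[
T_j=\frac1{|D|}\sum^{\neq}_{s_1,\dots,s_n\in S}\ind_{D}(s_1)\,f_j(s_2-s_1,\dots,s_n-s_1).
\]
Its mean is $t_j(\theta)=\int f_j(y)\rho_n(o,y)\,\d y$, which is given by Lemma~\ref{lem:rho}. Let $\widehat\theta_J$ be a measurable minimizer over $\Theta$ of $\sum_{j\leq J}(T_j-t_j(\theta))^2$. It uses only the points of $S$ within a fixed distance of $D$. The method is that of \citet{msw}, applied to the exact moments of the thinned pattern.

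\begin{Lemma}[Variance]\label{lem:var}
Under (C1) and (C2), for each $j$ there is $M_j<\infty$ such that $\Var_\theta T_j\leq M_j/|D|$ for all $\theta\in\Theta$ and all $D$.
\end{Lemma}

\begin{Lemma}[Finitely many statistics suffice]\label{lem:finite}
Under (C1)--(C3) there are $J\in\N$ and $\varepsilon>0$ such that
\[
\max_{j\leq J}|t_j(\theta)-t_j(\theta')|\geq\varepsilon\|\theta-\theta'\|,\qquad\theta,\theta'\in\Theta .
\]
\end{Lemma}

\begin{Theorem}[Parametric rate]\label{thm:rate}
Under (C1)--(C3), for every sufficiently large $J$ there is $M<\infty$ such that, for all $D$,
\[
\sup_{\theta\in\Theta}\E_\theta\|\widehat\theta_J-\theta\|^2\leq\frac{M}{|D|}.
\]
\end{Theorem}

\section{Discussion}\label{sec:disc}

The competition between storms removes most of them from view. Under (A) and (B) it nevertheless preserves the law of the intensity up to scale, and it records the storm shape as well. In the log Gaussian families of Section~\ref{sec:est}, a map of the peaks is enough for estimation at the parametric rate.

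Several questions remain open. We do not treat random shapes, for which the weight of a merging group is no longer a power of a single mark. Condition \eqref{eq:hardy} serves to solve a moment problem, and we do not know whether it is necessary; our results do not cover planar Mat\'ern fields with $\nu<1/2$. Theorem~\ref{thm:contr} gives the law of each increment, but not their joint law outside the Gaussian class. Finally, the number $J$ in Theorem~\ref{thm:rate} comes from a compactness argument. We give no bound for it and make no claim about efficiency.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Preliminaries}

\textbf{Mecke equation.} For a Poisson process $\Pi$ with intensity measure $\lambda$ and measurable $h\geq0$,
\[
\E\sum^{\neq}_{x_1,\dots,x_n\in\Pi}h(x_1,\dots,x_n,\Pi)=\int\E\, h\Big(x_1,\dots,x_n,\Pi+\sum_i\delta_{x_i}\Big)\,\lambda^n(\d x),
\]
see \citet[Theorem 4.4]{lp}. We apply it conditionally on $\Psi$.

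\medskip
\textbf{A moment problem.} The next lemma is the criterion of \citet{hardy}, in a form that allows derivatives. Write $\partial_i=r_i\,\partial/\partial r_i$ on $(0,\infty)^n$.

\begin{Lemma}\label{lem:mom}
For multi-indices $\alpha$ with $|\alpha|\leq2$, let $\lambda_\alpha$ be signed Radon measures on $(0,\infty)^n$ such that $\int\prod_ir_ie^{a\sqrt{r_i}}\,\d|\lambda_\alpha|<\infty$ for some $a>0$. Put $\Lambda(g)=\sum_\alpha\int\partial^\alpha g\,\d\lambda_\alpha$. If $\Lambda(r^k)=0$ for all $k\in\N^n$, then $\Lambda(g)=0$ for all $g\in C_c^\infty((0,\infty)^n)$.
\end{Lemma}

\begin{proof}
For $t\in\mathbb C^n$ let $g_t(r)=\prod_ir_i\cos(t_i\sqrt{r_i})$. For $|\alpha|\leq2$,
\[
|\partial^\alpha g_t(r)|\leq\mathrm{const}\cdot\prod_ir_i(1+|t_i|\sqrt{r_i})^2e^{|\operatorname{Im}t_i|\sqrt{r_i}} .
\]
So $t\mapsto\Lambda(g_t)$ is holomorphic on $\{\max_i|\operatorname{Im}t_i|<a\}$. Its Taylor coefficients at zero are multiples of the numbers $\Lambda(r^k)$, so it vanishes on $\R^n$. For $g\in C_c^\infty((0,\infty)^n)$, the function $g(x_1^2,\dots,x_n^2)/\prod_ix_i^2$, extended by zero, is smooth, compactly supported and even in each variable. Fourier inversion gives $g=\int g_t\,\phi(t)\,\d t$ with a Schwartz function $\phi$. Fubini's theorem yields $\Lambda(g)=0$.
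\end{proof}

\textbf{Gaussian formulas.} For a functional $\Phi$ of a path $w$, we regard the derivatives $\nabla\Phi$ and $\nabla^2\Phi$ as signed measures on $\R^d$ and $\R^{2d}$. Write $\langle C,m\rangle=\iint C(r-r')\,m(\d r,\d r')$. Let $W_0,W_1$ be independent centred stationary Gaussian fields with covariances $C_0,C_1$, and let $W_0'$ be an independent copy of $W_0$. We use the interpolation formula and the covariance identity
\begin{align}
\E\Phi(W_1)-\E\Phi(W_0)&=\tfrac12\int_0^1\E\big\langle C_1-C_0,\nabla^2\Phi(\sqrt t\,W_1+\sqrt{1-t}\,W_0)\big\rangle\,\d t,\label{eq:interp}\\
\Cov(\Phi(W_0),\widetilde\Phi(W_0))&=\int_0^1\E\big\langle C_0,\nabla\Phi(W_0)\otimes\nabla\widetilde\Phi(tW_0+\sqrt{1-t^2}\,W_0')\big\rangle\,\d t,\label{eq:cov}
\end{align}
see \citet{kahane} and \citet{hp}. In finite dimensions both follow from Gaussian integration by parts. Our functionals are polynomials in point values of $e^w$, in integrals of $e^w$ against integrable functions, and in the reciprocal of one integral $\int be^w$ with $b\geq0$. By Jensen's inequality,
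\begin{equation}\label{eq:jensen}
\Big(\int be^{w}\Big)^{-1}\leq\|b\|_1^{-1}\exp\Big(-\|b\|_1^{-1}\int bw\Big),
\end{equation}
and the same holds for Riemann sums. All terms are therefore bounded in every $L^p$, uniformly in the discretization. So \eqref{eq:interp} and \eqref{eq:cov} pass from Riemann sums to our functionals.

\subsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:peaks}]
By the Mecke equation, almost surely $u_i\neq u_jX(s_i-s_j)$ for all $i\neq j$. Locally only finitely many storms exceed a positive level. Hence $Y=u_iX(\cdot-s_i)$ near each $s_i\in S$, and $s_i$ is a local maximum. Conversely, let $t$ be a local maximum of $Y$, attained by storm $i$. Since $u_iX(\cdot-s_i)\leq Y$, the point $t-s_i$ is a local maximum of $X$ in $\{X>0\}$. So $t=s_i\in S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lg}]
Only \eqref{eq:hardy} needs proof. Let $Q=\Psi(o)/\int_{B_\delta}\Psi$. For $\varepsilon\leq\delta$, Jensen's inequality gives $Q\leq|B_\varepsilon|^{-1}e^{G}$, where $G=W(o)-|B_\varepsilon|^{-1}\int_{B_\varepsilon}W$. The variable $G$ is centred Gaussian with variance at most $2L\varepsilon^{d/2}$. Taking $\varepsilon=\delta k^{-2/d}$ gives
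\[
\E Q^k\leq\big(k^2|B_\delta|^{-1}\exp(L\delta^{d/2})\big)^k .
\]
Thus $\E\cosh(a\sqrt Q)=\sum_ka^{2k}\,\E Q^k/(2k)!$ is finite for small $a$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ident}}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
Put $\xi_i=\zeta_i+\log(X*\Psi)(s_i)$. The denominator in \eqref{eq:R} is at least $\max_je^{\xi_j}$, so
\begin{equation}\label{eq:dom}
R_i\leq V(s_i)\exp(\xi_i-\max_j\xi_j).
\end{equation}
The integral of $\prod_i\exp(\xi_i-\max_j\xi_j)$ over $\zeta\in\R^{n-1}$ equals $n$, since each choice of the maximal index contributes one. This proves \eqref{eq:bound}.

Given $\Psi$, the points $(s_i,v_i)$ with $v_i=1/u_i$ are Poisson with intensity $\Psi(s)\,\d s\,\d v$. A storm $(r,v')$ covers the centre of $(s,v)$ exactly if $v'<vX(s-r)$. By the Mecke equation, the conditional product density is
\begin{equation}\label{eq:mecke}
\rho_n(\bs\mid\Psi)=\prod_i\Psi(s_i)\int_{(0,\infty)^n}\ind\{v_j\geq v_iX(s_i-s_j)\ \forall i,j\}\,\exp\Big(-\int b_v\Psi\Big)\,\d v,
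\end{equation}
where $b_v(r)=\max_iv_iX(s_i-r)$. Substitute $v_i=v_1e^{\zeta_i}$ and integrate over $v_1$. This gives $\rho_n(\bs\mid\Psi)=(n-1)!\int_{P(\bs)}R_1\cdots R_n\,\d\zeta$.

The marks are continuous in $\bs$. So is the indicator of $P(\bs)$, at every $\zeta$ for which no constraint with $i\neq j$ is an equality, and hence at almost every $\zeta$. By \eqref{eq:dom} and dominated convergence, $\rho_n(\cdot\mid\Psi)$ is continuous. By \eqref{eq:bound} and H\"older's inequality it is bounded in $L^2$, uniformly in $\bs$. Its mean is therefore bounded and continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
For small $x\neq o$ we have $0<\ell(x)<\infty$, and $\ell(x)\to0$. If $(\zeta,\zeta_{n+1})\in P(\bs,s_i+x)$, then $\zeta\in P(\bs)$ and
\begin{equation}\label{eq:fibre}
\zeta_i-c(-x)\leq\zeta_{n+1}\leq\zeta_i+c(x).
\end{equation}
Suppose that $\zeta$ satisfies all constraints of $P(\bs)$ between distinct indices strictly, as almost every $\zeta\in P(\bs)$ does. For small $x$, the remaining constraints on $\zeta_{n+1}$ then follow from \eqref{eq:fibre}, because $c$ is continuous as a map into $[0,\infty]$. So the fibre over $\zeta$ is the whole interval \eqref{eq:fibre}, which has length $\ell(x)$.

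Fix a path of $\Psi$. By (A) and dominated convergence, the denominator in \eqref{eq:R} for the $n+1$ points tends to that for $\bs$, uniformly on the fibre. Hence the first $n$ marks tend to $R_1,\dots,R_n$ and the last one tends to $R_i$. The fibre integral divided by $\ell(x)$ thus tends to $R^{k+e_i}$.

Adding a point increases the denominator. So the same quotient is at most $V(s_i+x)R^k$, with $R$ the marks of $\bs$. Dominated convergence gives convergence of the integrals over $P(\bs)$. By \eqref{eq:bound} these are bounded in $L^2$, so their expectations converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We saw in Section~\ref{sec:model} that 3 implies 1, and 1 clearly implies 2. Assume 2, and mark all objects of the second model by a prime.

\emph{Step 1: moments of the marks.} By Lemma~\ref{lem:rho}, $F(\bs;k)=F'(\bs;k)$ for $k=(1,\dots,1)$ and every tuple of distinct points. Lemma~\ref{lem:merge} with $n=k=1$ gives
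\[
\lim_{x\to o}\frac{\ell'(x)}{\ell(x)}=\frac{\E V(o)^2}{\E V'(o)^2}=:\kappa\in(0,\infty).
\]
We claim that, for all $n$, $\bs$ and $k\in\N^n$,
\begin{equation}\label{eq:kappa}
F(\bs;k)=\kappa^{|k|-n}F'(\bs;k).
\end{equation}
This holds when $|k|-n=0$. If it holds for a given value of $|k|-n$, apply it to $(\bs,s_i+x)$ and $(k,1)$, divide by $\ell(x)$ and let $x\to o$. By Lemma~\ref{lem:merge} we obtain \eqref{eq:kappa} for $k+e_i$. The claim follows by induction.

\emph{Step 2: law of the marks.} Let $\mu_\bs$ be the image of $\P\otimes\d\zeta$, with $\zeta\in P(\bs)$, under $(R_1,\dots,R_n)$. Its moments are the numbers $F(\bs;k)$. By \eqref{eq:bound}, \eqref{eq:hardy} and H\"older's inequality, $\int\prod_ir_ie^{a\sqrt{r_i}}\,\d\mu_\bs<\infty$ for small $a>0$. Now \eqref{eq:kappa} and Lemma~\ref{lem:mom} show that $\mu_\bs$ equals $\kappa^{-n}$ times the image of $\mu'_\bs$ under $r\mapsto\kappa r$. For $n=1$ both $\mu_\bs$ and $\mu'_\bs$ are probability measures, so $\kappa=1$. Hence $\mu_\bs=\mu_\bs'$ for all $\bs$.

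We have $\log(R_i/R_1)=W(s_i)-W(s_1)+\zeta_i$. Let $Q_\bs$ be the law of $(W(s_i)-W(s_1))_{i=2}^n$. Taking logarithmic ratios in $\mu_\bs=\mu_\bs'$ gives
\begin{equation}\label{eq:conv}
Q_\bs*\ind_{P(\bs)}=Q'_\bs*\ind_{P'(\bs)}\qquad\text{almost everywhere on }\R^{n-1}.
\end{equation}

\emph{Step 3: the shape.} For $\bs=(o,x)$, the left-hand side of \eqref{eq:conv} is the function $p_x$ of \eqref{eq:px}. The increment $\Delta=W(x)-W(o)$ has mean zero by (B). The limit of $p_x$ at $+\infty$ is one if $c(x)=\infty$ and zero otherwise. Likewise the limit at $-\infty$ decides whether $c(-x)$ is finite. If both values are finite, then $p_x$ has integral $c(x)+c(-x)$ and centre of mass $(c(x)-c(-x))/2$. If $c(x)<\infty=c(-x)$, then $p_x(y)=\P(\Delta+c(x)\geq y)$, and this distribution has mean $c(x)$. In every case $p_x$ determines $c(x)$. Hence $X=X'$ and $P(\bs)=P'(\bs)$.

\emph{Step 4: the intensity.} Choose $\delta>0$ with $X>0$ on $B_\delta$. Suppose that any two points of $\bs$ are joined by a chain of points of $\bs$ with steps of length at most $\delta$. Then $P(\bs)$ is bounded. It has non-empty interior, because $c>0$ away from $o$. The Fourier transform of $\ind_{P(\bs)}$ is thus a non-zero entire function, and it is non-zero on a dense subset of $\R^{n-1}$. By \eqref{eq:conv}, the characteristic functions of $Q_\bs$ and $Q'_\bs$ agree on this subset, and hence everywhere. Every finite set is contained in such a tuple with $s_1=o$. So $W-W(o)$ and $W'-W'(o)$ have the same finite-dimensional distributions.
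\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erg}]
Let $\Pi$ be a unit rate Poisson process on $\R^d\times(0,\infty)$, independent of $\Psi$. The storms can be realized as $(s,\Psi(s)/m)$ with $(s,m)\in\Pi$. Since $\Pi$ is mixing under spatial shifts, the pair $(\Psi,\Pi)$ is ergodic, and so is its factor $S$. Two ergodic laws are equal or mutually singular. If they are equal, statement 3 of Theorem~\ref{thm:main} holds. By the ergodic theorem, dividing $\Psi/\Psi(o)$ by its limiting spatial average gives $\Psi/\E\Psi(o)$, and likewise for $\Psi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contr}]
\emph{Step 1: Janossy densities.} We use the affine description of Gaussian storms, as in \citet{dk}. With $z=\|s\|^2/2-\log u$ we have
\[
\log(uX(t-s))=t\cdot s-z-\|t\|^2/2 .
\]
Given $\Psi$, the points $(s,z)$ are Poisson with intensity $\widetilde\Psi(s)e^z\,\d s\,\d z$, where $\widetilde\Psi(s)=\Psi(s)e^{-\|s\|^2/2}$. For $n$ storms put
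\[
f(t)=\max_i\,(t\cdot s_i-z_i),\qquad f^*(r)=\max_{t\in K}\,(t\cdot r-f(t)).
\]
These storms are exactly the contributing ones if and only if each of them attains $f$ somewhere on $K$ and all other storms $(r,z)$ satisfy $z>f^*(r)$; compare \citet{de}. The second event has conditional probability $\exp(-\int\widetilde\Psi e^{f^*})$. Apply the Mecke equation, write $z_i=z_1+\zeta_i$ and integrate over $z_1$. The $n$th Janossy density of $N_K$ is then
\[
j_n(\bs)=(n-1)!\;\E\int_{P_K(\bs)}\widetilde R_1\cdots\widetilde R_n\,\d\zeta,\qquad
\widetilde R_i=\frac{\widetilde\Psi(s_i)e^{\zeta_i}}{\int\widetilde\Psi e^{f^*}} .
\]
Here $f$ is formed with $\zeta$ in place of $z$, and $P_K(\bs)$ is the set of $\zeta$ with $\zeta_1=0$ for which each of the $n$ affine functions attains $f$ on $K$.

If the $i$th function attains $f$ at $t_i\in K$, then $\zeta_i-\zeta_j\leq t_i\cdot(s_i-s_j)$ and $f^*(r)\geq\zeta_i+t_i\cdot(r-s_i)$. So, locally uniformly in $\bs$, the set $P_K(\bs)$ is bounded and
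\begin{equation}\label{eq:Rtilde}
\widetilde R_i\leq\mathrm{const}\cdot\Psi(s_i)\Big/\int_{s_i+B_1}\Psi .
\end{equation}
For $n\geq2$, the condition on the $i$th function bounds $z_i$ by a continuous function of $\bs$ and the other $z_j$, and equality holds on a null set. As in Lemma~\ref{lem:rho}, $j_n$ is continuous on the tuples of distinct points. The law of $N_K$ therefore determines it at every such tuple.

\emph{Step 2: two merging groups.} Fix $x\neq o$, put $e=x/\|x\|$, and let $[\tau_-,\tau_+]=\{t\cdot e:t\in K\}$. Take $s_j=y_je$ with $0=y_1<\dots<y_n$, and put $\tau_j=(\zeta_{j+1}-\zeta_j)/(y_{j+1}-y_j)$. Function $j$ is at least function $j+1$ exactly where $t\cdot e\leq\tau_j$. Hence $P_K(\bs)$ corresponds to the simplex $\tau_-\leq\tau_1\leq\dots\leq\tau_{n-1}\leq\tau_+$, and $\d\zeta=\prod_j(y_{j+1}-y_j)\,\d\tau_1\cdots\d\tau_{n-1}$.

Let $n=k_1+k_2$. Send the first $k_1$ points to $o$ and the others to $x$. Then $\zeta_j\to0$ for $j\leq k_1$ and $\zeta_j\to\|x\|\tau_{k_1}$ for $j>k_1$. By \eqref{eq:Rtilde} we may pass to the limit, and we obtain
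\[
\frac{j_n(\bs)}{(n-1)!\prod_j(y_{j+1}-y_j)}\longrightarrow
\E\int_{\tau_-}^{\tau_+}\widetilde R_1^{k_1}\widetilde R_2^{k_2}\,\frac{(\tau-\tau_-)^{k_1-1}(\tau_+-\tau)^{k_2-1}}{(k_1-1)!\,(k_2-1)!}\,\d\tau .
\]
On the right, $\widetilde R_1$ and $\widetilde R_2$ belong to the pair $(o,x)$ with $\zeta_2=\|x\|\tau$. Let $\mu$ be the image of $\P\otimes\d\tau/((\tau-\tau_-)(\tau_+-\tau))$ under
\[
(M_1,M_2)=\big((\tau-\tau_-)\widetilde R_1,\ (\tau_+-\tau)\widetilde R_2\big).
\]
We have found the moments of $\mu$ for all $k\in\N^2$. By \eqref{eq:Rtilde}, \eqref{eq:hardy} and Lemma~\ref{lem:mom}, they determine $\mu$.

\emph{Step 3: deconvolution.} Put $A=\|x\|(\tau_+-\tau_-)$, $p=\|x\|(\tau-\tau_-)$ and $q(p)=p+\log((A-p)/p)$. With $\Delta=W(x)-W(o)$ and the known constant $m=\|x\|\tau_--\|x\|^2/2$, we have
\[
\log\frac{M_2}{M_1}=\Delta+m+q(p),\qquad
\frac{(\tau_+-\tau_-)\,\d\tau}{(\tau-\tau_-)(\tau_+-\tau)}=(1-q'(p))\,\d p .
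\]
The function $q$ runs from $+\infty$ to $-\infty$ on $(0,A)$. So for $g\in C_c(\R)$,
\[
(\tau_+-\tau_-)\int g\Big(\log\frac{r_2}{r_1}\Big)\,\mu(\d r)=\int_\R g(y)\,\d y+A\,\E\, g\big(\Delta+m+q(Z)\big),
\]
where $Z$ is uniform on $(0,A)$ and independent of $\Delta$. The law of $\Delta+q(Z)$ is thus determined. Since $\E e^{|q(Z)|/2}<\infty$, the characteristic function of $q(Z)$ is real analytic and has only isolated zeros. Hence the law of $\Delta$ is determined. For stationary Gaussian $W$, the variogram determines the law of $W-W(o)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}

By Lemma~\ref{lem:lg}, every model of the family satisfies (B). By \eqref{eq:jensen}, the variables $\Psi(r)$ and $1/(X*\Psi)(s)$ have moments of all orders, bounded uniformly in $r$, $s$ and $\theta\in\Theta$.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Expand $|D|^2\,\E T_j^2$ as a sum over pairs of tuples. Pairs with a common point contribute $O(|D|)$, because $f_j$ has compact support and the product densities are bounded. Since $f_j\geq0$, it suffices for the disjoint pairs to prove
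\begin{equation}\label{eq:decor}
\rho_{2n}(\bs,\bs')-\rho_n(\bs)\rho_n(\bs')\leq\sum_{i,l=1}^nh(s_i-s'_l)
\end{equation}
for a function $h\geq0$ whose integral is bounded uniformly in $\theta$.

First condition on $\Psi$. In \eqref{eq:mecke}, let $b$ and $b'$ be the functions $b_v$ of the two tuples. Drop the constraints between the tuples, and use $b+b'=b\vee b'+b\wedge b'$ and $1-e^{-y}\leq y$. This gives
\begin{multline*}
\rho_{2n}(\bs,\bs'\mid\Psi)-\rho_n(\bs\mid\Psi)\rho_n(\bs'\mid\Psi)\\
\leq\prod_i\Psi(s_i)\Psi(s_i')\iint e^{-\int(b\vee b')\Psi}\Big(\int(b\wedge b')\Psi\Big)\,\d v\,\d v' .
\end{multline*}
The integral in the exponent is at least the maximum of the $2n$ numbers $v_i(X*\Psi)(s_i)$ and $v_l'(X*\Psi)(s_l')$. Also $(b\wedge b')(r)\leq\sum_{i,l}(v_iv_l'X(s_i-r)X(s_l'-r))^{1/2}$. Integrating over $v,v'$ and taking expectations, we obtain the bound
\[
\mathrm{const}\cdot\sum_{i,l}\int\sqrt{X(s_i-r)X(s_l'-r)}\,\d r .
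\]
It has the form required in \eqref{eq:decor}, because $\sqrt X$ is integrable by (C1).

It remains to bound the covariance of $\rho_n(\bs\mid\Psi)$ and $\rho_n(\bs'\mid\Psi)$. Let $\pi$ be the probability measure whose density is proportional to the integrand in the denominator of \eqref{eq:R}. As a functional of $W$,
\[
\nabla(R_1\cdots R_n)=R_1\cdots R_n\Big(\sum_i\delta_{s_i}-n\pi\Big),\qquad
\pi(\d r)\leq\sum_i\frac{X(s_i-r)\Psi(r)}{(X*\Psi)(s_i)}\,\d r .
\]
Apply \eqref{eq:cov} for fixed $\zeta$ and $\zeta'$, integrate over them, and use \eqref{eq:bound} and H\"older's inequality. The covariance is at most
\[
\mathrm{const}\cdot\sum_{i,l}\iint|C_\beta(s_i-s_l'-r+r')|\,m(\d r)\,m(\d r'),\qquad m(\d r)=\delta_o(\d r)+X(r)\,\d r .
\]
By (C2), this also has the required form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
\emph{Step 1: differentiability.} Let $P_0(\bs)$ be the polyhedron for $X_0$. It is bounded, locally uniformly in $\bs$, because $X_0>0$. Put $b(r)=\max_ie^{\zeta_i}X_0(s_i-r)$. Replacing $\zeta$ by $\eta\zeta$ in Lemma~\ref{lem:rho} gives
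\begin{equation}\label{eq:eta}
\rho_n(\bs)=(n-1)!\,\eta^{n-1}\,\E\int_{P_0(\bs)}R_1\cdots R_n\,\d\zeta,\qquad
R_i=\frac{e^{W(s_i)+\eta\zeta_i}}{\int b^\eta e^W}.
\end{equation}
Let $\pi$ be the probability measure with density proportional to $b^\eta e^W$. Then
\[
\nabla\log R_i=\delta_{s_i}-\pi,\qquad \frac{\partial}{\partial\eta}\log R_i=\zeta_i-\pi(\log b).
\]
The derivative of $\pi(h)$ with respect to $W$, in direction $w$, is the covariance of $h$ and $w$ under $\pi$. Its derivative with respect to $\eta$ is the covariance of $h$ and $\log b$. So every derivative of $R_1\cdots R_n$ in $(\eta,W)$ equals this product times a signed measure. The total variation of that measure is bounded by a polynomial in $\|\zeta\|$ and finitely many of the numbers $\pi(|\log b|^m)$. These numbers have moments of all orders, locally uniformly in $(\bs,\zeta,\theta)$. This follows from \eqref{eq:jensen}, since $b^{\eta/2}|\log b|^m$ is bounded and $b^{\eta/2}$ is integrable. The same bounds hold for convex combinations of the covariances.

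Apply \eqref{eq:interp} to the product and to its derivatives. It follows that the derivatives of $\E R_1\cdots R_n$ with respect to $\eta$ and to the covariance function exist and are locally Lipschitz, with respect to the supremum norm on covariances. By (C3), each $t_j$ is continuously differentiable, and it may be differentiated under the integral.

Fix $\theta$ and a direction $(\dot\eta,\dot\beta)$, and let $\Gamma$ be the derivative of $C_\beta$ in direction $\dot\beta$. Define
\begin{align*}
A_{il}&=\big\langle\Gamma,(\delta_{s_i}-\pi)\otimes(\delta_{s_l}-\pi)\big\rangle,\\
a_i&=\dot\eta\big(\zeta_i-\pi(\log b)\big)+\dot\eta/\eta-\tfrac12\big(\Gamma(o)-\langle\Gamma,\pi\otimes\pi\rangle\big),\\
\Lambda_\bs(g)&=\E\int_{P_0(\bs)}\Big(\tfrac12\sum_{i,l}A_{il}\,\partial_i\partial_lg+\sum_ia_i\,\partial_ig-\frac{\dot\eta}{\eta}\,g\Big)(R)\,\d\zeta .
\end{align*}
By \eqref{eq:interp} and \eqref{eq:eta}, the derivative of $\rho_n(\bs)$ in this direction is $(n-1)!\,\eta^{n-1}\Lambda_\bs(r_1\cdots r_n)$. As in Lemma~\ref{lem:rho}, it is continuous on the tuples of distinct points.

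\emph{Step 2: no direction is lost.} Suppose that all $t_j$ have derivative zero in this direction. By the choice of the $f_j$, continuity and stationarity, $\Lambda_\bs(r_1\cdots r_n)=0$ for all $n$ and $\bs$. For a monomial,
\[
\Lambda_\bs(r^k)=\E\int_{P_0(\bs)}R^kH_k\,\d\zeta,\qquad
H_k=\tfrac12\sum_{i,l}k_ik_lA_{il}+\sum_ik_ia_i-\dot\eta/\eta .
\]
Let $(s_{n+1},\zeta_{n+1})\to(s_i,\zeta_i)$. Then $\pi$ converges in total variation and $\pi(\log b)$ converges, so $H_{(k,1)}\to H_{k+e_i}$. All these factors are bounded in every $L^p$. The proof of Lemma~\ref{lem:merge} therefore applies with them included. By induction on $|k|-n$, we get $\Lambda_\bs(r^k)=0$ for all $k\in\N^n$.

The functional $\Lambda_\bs$ has the form in Lemma~\ref{lem:mom}, with finite measures $\lambda_\alpha$. Their integrability follows from $R_i\leq V(s_i)$ and the Cauchy--Schwarz inequality. So $\Lambda_\bs$ vanishes on $C_c^\infty$. Cutting off smoothly in $\log r$, we see that it vanishes for every smooth $g$ with $\partial^\alpha g$ bounded for $|\alpha|\leq2$.

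Taking $n=1$ and $g=1$ gives $\dot\eta=0$. Next take $\bs=(o,x)$ and $g(r)=\cos(\omega\log(r_2/r_1))$. Now $a_1=a_2$ and $(\partial_1+\partial_2)g=0$, while $A_{11}-2A_{12}+A_{22}=2(\Gamma(o)-\Gamma(x))$. Thus
\[
0=\Lambda_\bs(g)=-\omega^2\big(\Gamma(o)-\Gamma(x)\big)\,\E\int_{P_0(\bs)}\cos\big(\omega(W(x)-W(o)+\eta\zeta_2)\big)\,\d\zeta .
\]
The expectation is positive for small $\omega$. So $\Gamma$ is constant, and $\dot\beta=0$ by (C3).

\emph{Step 3: compactness.} If the lemma fails, there are $\theta_J\neq\theta_J'$ in $\Theta$ with
\[
\max_{j\leq J}|t_j(\theta_J)-t_j(\theta_J')|\leq\|\theta_J-\theta_J'\|/J .
\]
Along a subsequence, $\theta_J\to\theta$, $\theta_J'\to\theta'$, and $(\theta_J-\theta_J')/\|\theta_J-\theta_J'\|$ tends to a unit vector. We have $t_j(\theta)=t_j(\theta')$ for all $j$, so the two models have the same product densities. By Theorem~\ref{thm:main} they have the same shape and the same variogram. Hence $\eta=\eta'$, and $C_\beta-C_{\beta'}$ is constant. This difference is integrable, so it vanishes, and $\theta=\theta'$ by (C3). But then every $t_j$ has derivative zero at $\theta$ in the direction of the unit vector. This contradicts Step 2.
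\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $J$ be at least the number in Lemma~\ref{lem:finite}, and write $T$ and $t$ for the vectors of the first $J$ statistics and their means. Since $\widehat\theta_J$ is a minimizer,
\[
\varepsilon\|\widehat\theta_J-\theta\|\leq\|t(\widehat\theta_J)-t(\theta)\|\leq2\|T-t(\theta)\| .
\]
By Lemma~\ref{lem:var}, the assertion holds with $M=4\varepsilon^{-2}\sum_{j\leq J}M_j$.
\end{proof}

\end{document}
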